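# Two Smoothness Thresholds for Learning Fourier Linear Operators in $L^p$

Claude

*Autonomous unpublished manuscript*

## Abstract

Subedi and Tewari proved that the linear layer of a Fourier Neural Operator can be learned in $L^2(\mathbb T^d)$ at rate $n^{-1/2}$, independently of the number of modes, when the data have more than $d/2$ derivatives. We ask what replaces $d/2$ in $L^p$, and find two different answers. First, we determine the minimax rate for all $1\le p\le\infty$ and show that its threshold is $d/\max(p,p')$. Second, we show that uniform convergence of the empirical risk has threshold $d/\max(p,2)$. For every $p<2$ and smoothness $s<d/2$, uniform convergence is therefore polynomially slower than learning, and empirical risk minimization can be suboptimal. The lower bounds come from $\Lambda(q)$ sets and Reed–Muller codes.

## 1 Introduction

Operator learning builds surrogates for the solution maps of PDEs from input–output pairs. Take the heat equation $\partial_tu=\nabla^2u$ on the torus. Its solution operator is a Fourier multiplier that contracts $L^2$. It also contracts $L^1$, which measures mass, and $L^\infty$, by the maximum principle. Depending on the application, any of these norms may be the one in which a surrogate should be stable and accurate.

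Subedi and Tewari (2024) study the agnostic learning of Fourier multipliers, the linear layer of the Fourier Neural Operator (Li et al., 2021). They work in $L^2$ and argue that this costs little generality, since the functions met in practice are square integrable. Their central estimate is a $1/\sqrt n$ bound on the uniform deviation between empirical and true risk. It holds for smoothness $s>d/2$ and does not depend on the truncation level.

We examine how this estimate depends on the norm. The dependence is substantial: among the $L^p$ spaces, $L^2$ needs the most smoothness for learning.

### 1.1 Our Contribution

We consider multipliers that contract $L^p$, data with $s$ derivatives in $L^p$, and error measured in $L^p$. Let $p'$ be the conjugate exponent, and put
$$q=\max(p,p'),\qquad \bar p=\max(p,2).$$
We prove that the minimax excess risk has order
$$n^{-\min\{1/2,\ sq/(2d)\}},$$
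up to a logarithm when $s=d/q$. We also prove that the worst-case uniform deviation is
$$n^{-\min\{1/2,\ s\bar p/(2d)\}+o(1)}.$$
The smoothness thresholds for the rate $n^{-1/2}$ are therefore as follows.

| | $p=1$ | $1<p<2$ | $2\le p<\infty$ | $p=\infty$ |
|---|---|---|---|---|
| Learning | $0$ | $d/p'$ | $d/p$ | $0$ |
| Uniform convergence | $d/2$ | $d/2$ | $d/p$ | $0$ |

The first and last columns concern the same class of operators. In $L^1$, any positive smoothness allows learning at rate $n^{-1/2}$, yet no uniform deviation bound for the class can show this when $s<d/2$.

### 1.2 Related Works

The closest work is Subedi and Tewari (2024), which treats $p=2$, $s>d/2$ and the squared loss. Rates for diagonal operators (de Hoop et al., 2023), convolution operators (Magnani et al., 2025) and bounded operators between Sobolev spaces (Chen and Sanz-Alonso, 2026) measure error in Hilbert norms and assume a well-specified model. Adcock et al. (2024) allow Banach spaces under holomorphy assumptions. We know of no earlier determination of either threshold for $p\ne2$.

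Learnability without uniform convergence is known in stochastic convex optimization (Shalev-Shwartz et al., 2010; Feldman, 2016) and for a class of operators between Hilbert spaces (Raman et al., 2024). Those examples use losses or classes designed for the purpose. Here the class consists of all translation-invariant contractions, and the loss is the norm of the error.

Several of our tools come from elsewhere.

- The estimator is a form of mirror descent (Nemirovski and Yudin, 1983).
- The entropy bound for $p>2$ is in the spirit of Zhang (2002).
- The use of $\Lambda(q)$ sets (Rudin, 1960) to build multipliers is classical. Sets of optimal size are due to Bourgain (1989).
- Briët, Dvir and Gopi (2019) discovered that locally decodable codes correspond to failures of uniform convergence for smooth functions on the Boolean cube.
- Altman (2020) used the top-degree part of a polynomial to control patterns in prescribed directions.

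Our main new step is to realize a code of nearly optimal dimension by $L^p$ contractions, so that the $L^p$ norm itself acts as the decoder.

## 2 Preliminaries

### 2.1 Notation

Let $\varphi_m(x)=e^{2\pi\mathrm i\langle m,x\rangle}$ for $m\in\mathbb Z^d$. A trigonometric polynomial has degree at most $K$ if its frequencies satisfy $|m|_\infty\le K$. Data and kernels are real-valued. We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb T^d)$ and $|\cdot|_p$ for the $\ell^p$ norm of an array. Constants in $\lesssim$ may depend on $d,s,p$ and on fixed auxiliary parameters such as $\varepsilon$.

### 2.2 $L^p$-Spaces and Fourier Multipliers

Let $\mathcal T_p$ be the set of operators $Tu=\sum_m\lambda_m\hat u(m)\varphi_m$, with $\lambda_{-m}=\overline{\lambda_m}$, that satisfy $\|Tu\|_p\le\|u\|_p$. We use three standard facts (Grafakos, 2008):

- $\mathcal T_2=\{|\lambda|_\infty\le1\}$. This is the class of Subedi and Tewari, restricted to real operators.
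- $\mathcal T_1=\mathcal T_\infty$ consists of convolutions with signed measures of total variation at most one.
- $\mathcal T_p=\mathcal T_{p'}\subseteq\mathcal T_b$ for every $b$ between $p$ and $p'$.

The set $\mathcal T_p$ is convex, and compact under pointwise convergence of $\lambda$.

### 2.3 Sobolev Spaces

Put $\langle m\rangle=(1+4\pi^2|m|_2^2)^{1/2}$, and let $\Lambda^t=(1-\nabla^2)^{t/2}$ be the multiplier $\langle m\rangle^t$. For $s>0$ define $\|u\|_{s,p}=\|\Lambda^su\|_p$. For integer $s$ and $1<p<\infty$, this is equivalent to the usual $W^{s,p}$ norm. We have $u=G*\Lambda^su$, where the Bessel kernel $G$ is a probability density. In particular, $\|u\|_p\le\|u\|_{s,p}$.

Fix a smooth even function $\chi$ supported in $[-1,1]^d$ and equal to one on $[-\frac12,\frac12]^d$. Truncation levels are always powers of two. Let $S_K$ be the multiplier $\chi(m/K)$, and set
$$G_K^t=\sum_m\chi(m/K)\langle m\rangle^{-t}\varphi_m,\qquad G_K=G_K^s.$$

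## 3 Learning Fourier Linear Operators in $L^p$

### 3.1 Problem Setting and Error Types

Let $\mathcal P$ be the set of distributions $\mu$ of pairs $(v,w)$ with $\|v\|_{s,p},\|w\|_{s,p}\le1$ almost surely. No relation between $v$ and $w$ is assumed. Given $n$ i.i.d. pairs, define
$$r(T)=\mathbb E\,\psi(\|Tv-w\|_p),\qquad \widehat r(T)=\frac1n\sum_{i=1}^n\psi(\|Tv_i-w_i\|_p),$$
where $\psi$ is convex, nondecreasing and 1-Lipschitz, with $\psi(0)=0$. Our main case is the *norm loss* $\psi(t)=t$. The *tolerance loss* $\psi(t)=(t-\tau)_+$ is also allowed. Since residuals of operators in $\mathcal T_p$ are at most $2$, so is the *squared loss* $t^2/4$, continued linearly beyond $2$.

We distinguish the excess risk of a learner from the uniform deviation of the class:
$$\mathcal E_n(\widehat T,\mu)=\mathbb E\,r(\widehat T)-\inf_{T\in\mathcal T_p}r(T),\qquad \mathcal D_n(\mu)=\mathbb E\sup_{T\in\mathcal T_p}|r(T)-\widehat r(T)|.$$
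Every empirical risk minimizer (ERM) satisfies $\mathcal E_n\le2\mathcal D_n$. Functions are observed exactly unless a grid is mentioned.

### 3.2 A Mirror Descent Estimator

Set $a=q$ if $q<\infty$, and $a=2+d/s$ otherwise. Then $1<a'\le2$ and $\mathcal T_p\subseteq\mathcal T_{a'}$.

We represent $T$ by the kernel $\kappa=TG_K$, so that $\kappa*\Lambda^sv=TS_Kv$. Put
$$\mathcal K=\{TG_K:T\in\mathcal T_p\},\qquad R_K=\|G_K\|_{a'},\qquad F_i(\kappa)=\psi(\|\kappa*\Lambda^sv_i-w_i\|_p).$$
With $\eta=R_K/\sqrt n$, define successively
$$\kappa_i=\operatorname*{arg\,min}_{\kappa\in\mathcal K}\ \eta\sum_{j<i}\langle g_j,\kappa\rangle+\tfrac12\|\kappa\|_{a'}^2 .$$
Here $g_j$ is a subgradient of $F_j$ at $\kappa_j$, taken in the space of polynomials of degree at most $K$.

The average $\bar\kappa=\frac1n\sum_i\kappa_i$ equals $\widehat TG_K$ for some $\widehat T\in\mathcal T_p$. The estimator is any such $\widehat T$, or its finite-rank version $\widehat TS_K$.

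If functions are available only on the uniform grid of $N^d$ points, with $N\ge4$, we first replace each function $u$ by
$$Q_Nu=\sum_m\chi(m/L)\operatorname{DFT}(u)(m)\,\varphi_m .$$
Here $L$ is the power of two in $(N/4,N/2]$, and $\operatorname{DFT}(u)(m)$ is the grid average of $u\varphi_{-m}$.

### 3.3 Error Bounds

**Theorem 1 (Upper Bound).** *Let $1\le p\le\infty$, $s>0$ and $\mu\in\mathcal P$. Both versions of the estimator satisfy*
$$\mathcal E_n\lesssim\frac{R_K}{\sqrt n}+\frac1{K^s},\qquad R_K\lesssim\begin{cases}1,&s>d/q,\\ \log(2K),&s=d/q,\\ K^{d/q-s},&s<d/q.\end{cases}\tag{1}$$
*Taking $K\asymp n^{a/(2d)}$ gives $\mathcal E_n\lesssim n^{-\min\{1/2,\,sq/(2d)\}}$, with an extra factor $\log(2n)$ if $s=d/q$. If $s>d/p$, the estimator computed from grid values satisfies*
$$\mathcal E_n\lesssim\frac1{\sqrt n}+\frac1{N^s}+\frac1{K^s}.\tag{2}$$

The terms in (2) are the statistical, discretization and truncation errors.

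Optimizing over $\mathcal K$ may be difficult. One can instead optimize over all polynomials of degree at most $K$ and output $v\mapsto\bar\kappa*\Lambda^sv$. The bound (1) still holds, although the output need not be a contraction.

**Theorem 2 (Lower Bound).** *Let $1\le p\le\infty$ and $s>0$. For the norm loss, every learner satisfies*
$$\sup_{\mu\in\mathcal P}\mathcal E_n(\widehat T,\mu)\gtrsim n^{-\min\{1/2,\,sq/(2d)\}},$$
*even if it may output an arbitrary nonlinear operator.*

We turn to uniform convergence.

**Theorem 3 (Upper Bound for Uniform Deviation).** *Let $1\le p\le\infty$, $s>0$, $\varepsilon>0$ and $\mu\in\mathcal P$. Then*
$$\mathcal D_n(\mu)\lesssim\begin{cases}n^{-1/2},&s>d/\bar p,\\ n^{-s\bar p/(2d)+\varepsilon},&s\le d/\bar p.\end{cases}$$

Theorem 2, applied to an ERM, shows that this exponent is optimal when $p\ge2$ or $s\ge d/2$. Our main result covers all remaining cases.

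**Theorem 4 (Lower Bound for Uniform Deviation).** *Let $1\le p<2$, $s>0$ and $\varepsilon>0$. For every $n$ there are $\mu\in\mathcal P$ and $\tau\ge0$ with the following properties.*

1. *For the norm loss, $\mathcal D_n(\mu)\gtrsim n^{-s/d-\varepsilon}$.*
2. *For the tolerance loss $(t-\tau)_+$, some operator in $\mathcal T_p$ has zero risk. Nevertheless, every sample admits an ERM with risk $\gtrsim n^{-s/d-\varepsilon}$.*

*If $p=1$, then $\tau$ can be a positive constant depending only on $s$ and $d$, and part 1 also holds for the squared loss.*

**Proof Technique for the Lower Bounds.** Theorem 2 stores one bit in each of many multiplier values. On frequencies up to $K$, a $\Lambda(q)$ set allows $K^{2d/q}$ bits to be stored this way in an $L^p$ contraction.

Theorem 4 stores nearly $K^d$ bits by taking the kernel to be a Reed–Muller codeword. Convolution with an input supported on a line adds up the codeword along parallel lines, and each sum equals the stored bit modulo a prime. A random lower-degree polynomial spreads out the spectrum without changing these residues, which controls the $L^p$ operator norm. Finally, $|x-y|^p$ has strictly negative type for $p<2$, so distances to suitable targets detect the residues.

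## 4 Discussion and Future Work

We have determined both exponents for the norm loss. The logarithm in Theorem 1 and the factors $n^\varepsilon$ in Theorems 3 and 4 remain to be resolved. Our upper bounds apply to the squared loss, but we do not claim that they are sharp for it.

Part 2 of Theorem 4 concerns an unfavorable ERM for the tolerance loss. We do not know whether every ERM is optimal for the norm loss when $p<2$. A positive answer at $p=1$ would have a strong combinatorial consequence.

**Proposition 1.** *Let $p=d=1$ and use the norm loss. Suppose that for every $s>0$, all ERMs satisfy $\sup_{\mu\in\mathcal P}\mathcal E_n\lesssim n^{-1/2}$. Fix $L\ge3$ and $\alpha,\varepsilon\in(0,\frac12)$, and draw $\lceil M^\varepsilon\rceil$ independent uniform elements of $\mathbb Z_M$. Then, with probability tending to one as $M\to\infty$, every subset of $\mathbb Z_M$ of density at least $\alpha$ contains an $L$-term progression whose common difference was drawn.*

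To our knowledge, this form of Szemerédi's theorem with random differences is open. See Briët and Castro-Silva (2023) and Dahia (2026) for recent progress.

## References

- B. Adcock, N. Dexter, S. Moraga (2024). Optimal deep learning of holomorphic operators between Banach spaces. *NeurIPS*.
- N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* 44.
- D. Altman (2020). On Szemerédi's theorem with differences from a random set. *Acta Arith.* 195.
- K. Ball, E. Carlen, E. Lieb (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115.
- J. Bourgain (1989). Bounded orthogonal systems and the $\Lambda(p)$-set problem. *Acta Math.* 162.
- J. Briët, D. Castro-Silva (2023). On the threshold for Szemerédi's theorem with random differences. arXiv:2304.03234.
- J. Briët, Z. Dvir, S. Gopi (2019). Outlaw distributions and locally decodable codes. *Theory Comput.* 15.
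- J. Chen, D. Sanz-Alonso (2026). Optimal multiscale learning of linear operators. arXiv:2606.16913.
- G. Dahia (2026). Szemerédi's theorem with random differences and arithmetic Kakeya. arXiv:2610.18859.
- V. Feldman (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*.
- L. Grafakos (2008). *Classical Fourier Analysis*. Springer.
- M. de Hoop, N. Kovachki, N. Nelsen, A. Stuart (2023). Convergence rates for learning linear operators from noisy data. arXiv:2108.12515.
- Z. Li et al. (2021). Fourier neural operator for parametric partial differential equations. *ICLR*.
- E. Magnani, E. De Vito, P. Hennig, L. Rosasco (2025). Learning convolution operators on compact Abelian groups. arXiv:2501.05279.
- A. Nemirovski, D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- V. Raman, U. Subedi, A. Tewari (2024). Online infinite-dimensional regression: learning linear operators. *ALT*.
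- W. Rudin (1960). Trigonometric series with gaps. *J. Math. Mech.* 9.
- I. Schoenberg (1938). Metric spaces and positive definite functions. *Trans. AMS* 44.
- S. Shalev-Shwartz (2012). Online learning and online convex optimization. *Found. Trends Mach. Learn.* 4.
- S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan (2010). Learnability, stability and uniform convergence. *JMLR* 11.
- U. Subedi, A. Tewari (2024). Controlling statistical, discretization, and truncation errors in learning Fourier linear operators. arXiv:2408.09004.
- P. Varnavides (1959). On certain sets of positive density. *J. London Math. Soc.* 34.
- T. Zhang (2002). Covering number bounds of certain regularized linear function classes. *JMLR* 2.

## A Technical Lemmas

**Lemma 1.** *For fixed $t\in\mathbb R$ and $1\le b\le\infty$,*
$$\|G^t_{2K}-G^t_K\|_b\lesssim K^{d/b'-t}.$$
*Consequently $\|G-G_K\|_1\lesssim K^{-s}$ and $\|G_K^{-s}\|_1\lesssim K^s$, and $R_K$ obeys (1). Moreover, for smooth $u$ and a fixed integer $j>s/2$,*
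$$\|u\|_{s,p}\lesssim K^s\|u\|_p+K^{s-2j}\|(1-\nabla^2)^ju\|_p.\tag{3}$$

*Proof.* The Fourier coefficients of $G^t_{2K}-G^t_K$ are $K^{-t}\omega_K(m/K)$, where
$$\omega_K(\xi)=(\chi(\xi/2)-\chi(\xi))(K^{-2}+4\pi^2|\xi|_2^2)^{-t/2}.$$
These functions are supported in $\frac12\le|\xi|_\infty\le2$, and each derivative is bounded uniformly in $K$. Poisson summation gives
$$|G^t_{2K}(x)-G^t_K(x)|\lesssim K^{d-t}(1+K|x|)^{-d-1},$$
where $|x|$ is the distance to $0$ on the torus. Integration proves the first claim, and summing over dyadic levels proves the next three. For (3), write
$$\Lambda^su=G_K^{-s}*u+\sum_{J\ge K\text{ dyadic}}(G_{2J}^{2j-s}-G_J^{2j-s})*(1-\nabla^2)^ju$$
and apply Young's inequality. ∎

**Lemma 2.** *If $s>d/p$ and $\|u\|_{s,p}\le1$, then $\|u-Q_Nu\|_p\lesssim N^{-s}$ and $\|Q_Nu\|_{s,p}\lesssim1$.*

*Proof.* Let $\Gamma$ be the grid, and let $\|\cdot\|_\Gamma$ be the $L^p$ norm for its uniform probability measure. Let $V_J=G^0_J$ be the kernel of $S_J$. Poisson summation gives $|V_J(y)|\lesssim J^d(1+J|y|)^{-d-1}$, so
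$$\|V_J\|_1\lesssim1,\qquad\sup_yN^{-d}\sum_{x\in\Gamma}|V_J(y-x)|\lesssim(1+J/N)^d.$$
Since $Q_Nf=N^{-d}\sum_{x\in\Gamma}f(x)V_L(\cdot-x)$, Schur's test yields
$$\|Q_Nf\|_p\lesssim\|f\|_\Gamma,\qquad\|S_Jf\|_\Gamma\lesssim(1+J/N)^{d/p}\|f\|_p.$$

Put $u_0=S_{L/2}u$ and $u_J=(S_{2J}-S_J)u$, so that $u_J=S_{4J}u_J$. Lemma 1 gives $\|u_J\|_p\lesssim J^{-s}$ and $\|u_J\|_\infty\lesssim J^{d/p-s}$. Hence $u=u_0+\sum_{J\ge L/2}u_J$ converges uniformly, and $\|u-u_0\|_p\lesssim N^{-s}$.

The nontrivial aliases of the frequencies of $u_0$ have size at least $N-L/2>L$, so $Q_Nu_0=u_0$. Therefore
$$\|Q_Nu-u_0\|_p\lesssim\sum_{J\ge L/2}(J/N)^{d/p}J^{-s}\lesssim N^{-s}.$$
This proves the first claim. Since $Q_Nu-u_0$ has degree at most $L$,
$$\|Q_Nu\|_{s,p}\le\|V_{L/2}\|_1+\|G^{-s}_{2L}\|_1\|Q_Nu-u_0\|_p\lesssim1.\qquad∎$$

A family $\mathcal F$ of real functions *$\gamma$-shatters* a set $Y$ if there are thresholds $(\tau_y)_{y\in Y}$ with the following property. For every $I\subseteq Y$, some $f\in\mathcal F$ satisfies $f(y)\le\tau_y$ on $I$ and $f(y)\ge\tau_y+\gamma$ on $Y\setminus I$. Let $\operatorname{fat}_{\mathcal F}(\gamma)$ be the largest size of such a set.

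**Lemma 3 (Alon et al., 1997).** *There are absolute constants $c,C>0$ such that the following holds. Let $\mathcal F$ be a family of functions from an $m$-point set to $[-R,R]$, any two of which differ by at least $\gamma\le2R$ at some point. Then*
$$\log|\mathcal F|\le C\operatorname{fat}_{\mathcal F}(c\gamma)\log^2(CmR/\gamma).$$

The last lemma is a quantitative form of the negative type inequality of Schoenberg (1938).

**Lemma 4.** *Let $1\le p<2$. If $\omega:\mathbb Z\to\mathbb R$ has finite support and sum zero, then*
$$-\sum_{j,\theta}\omega(j)\omega(\theta)|j-\theta|^p\gtrsim|\omega|_2^2.$$

*Proof.* By scaling, $|t|^p=c_p\int_{\mathbb R}(1-\cos t\xi)|\xi|^{-1-p}d\xi$ with $c_p>0$. The integral converges because $p<2$. Since $\omega$ has sum zero, the left side of the claim equals
$$c_p\int_{\mathbb R}\Big|\sum_j\omega(j)e^{\mathrm ij\xi}\Big|^2|\xi|^{-1-p}d\xi.$$
Restrict the integral to $[-\pi,\pi]$ and apply Parseval's identity. ∎

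## B Proof of Upper Bound (Theorem 1)

### B.1 Truncation error

For $T\in\mathcal T_p$, Lemma 1 gives
$$|r(T)-r(TS_K)|\le\mathbb E\|v-S_Kv\|_p\le\|G-G_K\|_1\lesssim K^{-s}.\tag{4}$$

### B.2 Statistical error

Since $\mathcal T_p\subseteq\mathcal T_{a'}$, every $\kappa\in\mathcal K$ has $\|\kappa\|_{a'}\le R_K$. Young's inequality gives
$$|F_i(\kappa)-F_i(\kappa')|\le\|\kappa-\kappa'\|_1\|\Lambda^sv_i\|_p\le\|\kappa-\kappa'\|_{a'}.$$
Thus each $g_i$ has dual norm at most one.

The function $\frac12\|\cdot\|_{a'}^2$ is $(a'-1)$-strongly convex with respect to $\|\cdot\|_{a'}$ (Ball et al., 1994). For 1-Lipschitz convex losses and a nonnegative $\sigma$-strongly convex regularizer $\Omega$, follow-the-regularized-leader has regret at most $\Omega(\kappa)+n/\sigma$ against $\kappa$ (Shalev-Shwartz, 2012, Theorem 2.11). Take $\Omega=\|\cdot\|_{a'}^2/(2\eta)$. Then, for every $\kappa\in\mathcal K$,
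$$\sum_i\big(F_i(\kappa_i)-F_i(\kappa)\big)\le\sum_i\langle g_i,\kappa_i-\kappa\rangle\le\frac{R_K^2}{2\eta}+\frac{\eta n}{a'-1}\le aR_K\sqrt n.$$
This remains true if the iterates are chosen from all polynomials of degree at most $K$.

The iterate $\kappa_i$ is independent of the $i$th pair. Taking expectations and using convexity gives
$$\mathbb E\,r(\widehat TS_K)\le r(TS_K)+aR_K/\sqrt n\qquad\text{for all }T\in\mathcal T_p.$$
Together with (4), this proves (1).

### B.3 Discretization error

Let $s>d/p$. Then $s>d/q$, so $R_K\lesssim1$. By Lemma 2, the pairs $(Q_Nv,Q_Nw)$ have Sobolev norms $O(1)$, so the preceding argument applies to their distribution with different constants. The same lemma shows that this change of distribution moves $r(T)$ by $O(N^{-s})$, uniformly over $T\in\mathcal T_p$. This proves (2) for $\widehat T$, and (4) extends it to $\widehat TS_K$. ∎

## C Proof of Lower Bound (Theorem 2)

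**The term $n^{-1/2}$.** Let $\delta=1/(4\sqrt n)$, and let $\xi$ be a uniform sign. Take $v\equiv1$, and $w\equiv\pm1$ with probabilities $(1\pm\xi\delta)/2$. The operator $\xi\,\mathrm{Id}$ has risk $1-\delta$.

Let $t$ be the mean of the function $\widehat Tv$, clipped to $[-1,1]$. Then $\|\widehat Tv-w\|_p\ge|t-w|$, so the excess risk is at least $\delta(1-\xi t)$. The two laws of the sample have Kullback–Leibler divergence at most $3n\delta^2$. By Pinsker's inequality their total variation distance is at most $1/2$. Hence $\mathbb E[\xi t]\le1/2$, and the average excess risk is at least $\delta/2$.

**The term $n^{-sq/(2d)}$, for $q<\infty$.** Bourgain (1989, Theorem 1) proves the following for $2<q<\infty$. Among any $D$ orthogonal functions bounded by one, there are at least $D^{2/q}$ whose linear combinations have $L^q$ norm at most $C_q$ times the $\ell^2$ norm of their coefficients. For $q=2$ this is trivial, and we may assume $C_q\ge1$.

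Apply this to the functions $\varphi_m$ with $m\in\{1,\dots,M\}^d$, where $M=\lceil(2n)^{q/(2d)}\rceil$. We obtain a set $E$ of at least $2n$ frequencies. For $\xi\in\{\pm1\}^E$, let $T_\xi$ have multiplier $\xi_m/(2C_q)$ at $\pm m$ for $m\in E$, and zero elsewhere. Treating $E$ and $-E$ separately gives
$$\|T_\xi u\|_q\le\|u\|_2\le\|u\|_q.$$
Hence $T_\xi\in\mathcal T_q=\mathcal T_p$.

Draw $m$ uniformly from $E$, and set $v=\langle m\rangle^{-s}\cos(2\pi\langle m,\cdot\rangle)$ and $w=T_\xi v$. This distribution belongs to $\mathcal P$, and its optimal risk is zero.

Now let $\xi$ be uniform. With probability at least $1/2$, the test frequency $m$ is absent from the sample. In that case $\xi_m$ is conditionally uniform. By the triangle inequality, every prediction then has expected error at least
$$\|v\|_p/(2C_q)\gtrsim M^{-s}\gtrsim n^{-sq/(2d)}.\qquad∎$$

## D Proof of Upper Bound for Uniform Deviation (Theorem 3)

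Fix the sample and put $f_i=\Lambda^sv_i$. For a kernel $H$, consider the set
$$\mathcal A(H)=\{(TH*f_i)_{i\le n}:T\in\mathcal T_p\},$$
with the norm $(\frac1n\sum_i\|\cdot\|_p^2)^{1/2}$. Let $\operatorname{Ent}(H,\delta)$ be the logarithm of its covering number at radius $\delta\le1$, with arbitrary centers. Coverings can be added, so
$$\operatorname{Ent}(H+H',\delta+\delta')\le\operatorname{Ent}(H,\delta)+\operatorname{Ent}(H',\delta').$$

The vectors of losses form a 1-Lipschitz image of $\mathcal A(G)$. Suppose that $\operatorname{Ent}(G,\delta)\lesssim\delta^{-\beta}$ for all samples. Symmetrization and Dudley's entropy integral then give
$$\mathcal D_n\lesssim\frac1{\sqrt n}+\inf_{0<\alpha<1}\Big(\alpha+\frac1{\sqrt n}\int_\alpha^1\delta^{-\beta/2}d\delta\Big).$$
This is $O(n^{-1/2})$ for $\beta<2$ and $O(n^{-1/\beta})$ for $\beta>2$. It therefore suffices to obtain some $\beta<2$ when $s>d/\bar p$, and every $\beta>2d/(s\bar p)$ otherwise.

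### D.1 The case $p\le2$

The set $\mathcal A(H)$ has radius at most $\|H\|_1$, and $\mathcal A(G_K)$ spans a space of dimension $O(K^d)$. For every $p$, Lemma 1 and a volume estimate give
$$\operatorname{Ent}(G-G_K,\delta)=0\ \text{ if }K\ge C\delta^{-1/s},\qquad\operatorname{Ent}(G_K,\delta)\lesssim K^d\log(2/\delta).\tag{5}$$
Thus $\operatorname{Ent}(G,\delta)\lesssim\delta^{-d/s}\log(2/\delta)$, as required.

### D.2 The case $p>2$

Here $2\le a\le p$. We claim that if $H$ has degree at most $K$ and $\|H\|_{a'}\le R$, then
$$\operatorname{Ent}(H,\delta)\lesssim(R/\delta)^2\log^2(2K+R/\delta).\tag{6}$$
We may assume $\delta<R$, since otherwise one ball suffices.

The functions $h_T(i,x)=\langle TH,f_i(x-\cdot)\rangle$ are bounded by $R$. Suppose they $\gamma$-shatter $t$ points $(i_j,x_j)$. Averaging over signs $\xi_j$ and using that $L^a$ has type 2,
$$t\gamma/2\le R\,\mathbb E\Big\|\sum_{j\le t}\xi_jf_{i_j}(x_j-\cdot)\Big\|_a\lesssim R\sqrt t.$$
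Hence $\operatorname{fat}(\gamma)\lesssim(R/\gamma)^2$.

Take $W\ge2$ elements of $\mathcal A(H)$ at pairwise distance greater than $\delta$. For each pair, at least a fraction $\delta^2/(6R^2)$ of the components differ by more than $\delta/2$ in $L^p$, and hence in $L^\infty$. By random sampling and a union bound, some list of $O((R/\delta)^2\log W)$ indices contains such a component for every pair.

By Bernstein's inequality, there is a grid of $O(K^d)$ points on which every polynomial of degree at most $K$ attains half its supremum norm. The $W$ functions $h_T$ are therefore $\delta/4$-separated on a set of $m\lesssim K^d(R/\delta)^2\log W$ points. Lemma 3 gives
$$\log W\lesssim(R/\delta)^2\log^2\!\big(CK^d(R/\delta)^3\log W\big).$$
Solving for $\log W$ proves (6).

If $s\le d/p$, take $H=G_K$ with $K\asymp\delta^{-1/s}$. By (1), $R_K/\delta\lesssim K^{d/p}\log(2K)$. Then (5) and (6) give
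$$\operatorname{Ent}(G,\delta)\lesssim\delta^{-2d/(sp)}\log^4(2/\delta).$$

If $s>d/p$, then $s>d/a$. Take $L\asymp\delta^{-1/d}$ and $K\ge L$ with $K\asymp\max(L,\delta^{-1/s})$. Split
$$G=G_L+(G_K-G_L)+(G-G_K).$$
Use (5) for the outer terms. For the middle term use (6), where Lemma 1 allows $R\lesssim L^{d/a-s}$. This gives
$$\operatorname{Ent}(G,\delta)\lesssim\big(\delta^{-1}+\delta^{-2+2(s/d-1/a)}\big)\log^2(2/\delta),$$
which is $O(\delta^{-\beta})$ for some $\beta<2$. ∎

## E Proof of Lower Bound for Uniform Deviation (Theorem 4)

Fix an integer $h\ge9$ divisible by $d$, and let $P$ be a sufficiently large prime. Constants below may depend on $h$ but not on $P$. Boxes such as $[0,P)^h$ consist of integer points.

### E.1 Embedding arrays in the torus

Put $M=2(3P)^{h/d}$. Define an additive map $\iota:\mathbb Z^h\to\mathbb Z^d$ by splitting the coordinates into $d$ equal blocks and reading each block as digits in base $3P$. It maps $[0,3P)^h$ injectively into $[0,M/2)^d$.

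Fix a nonnegative $\phi\in C_c^\infty((0,1)^d)$ with $\|\phi\|_p=1$. For a real array $b$ supported in $[0,3P)^h$, set
$$(Jb)(x)=M^{d/p}\sum_yb(y)\,\phi(Mx-\iota y).$$
The bumps have disjoint supports inside $[0,\frac12]^d$. Using (3) with $K\asymp M$, we obtain
$$\|Jb\|_p=|b|_p,\qquad\|Jb\|_{s,p}\lesssim M^s|b|_p.\tag{7}$$

For an array $k$ supported in $[0,2P)^h$, define
$$A_ku=\sum_yk(y)\,u(\cdot-\iota y/M).$$
Its multiplier is $\lambda_m=\sum_yk(y)e^{-2\pi\mathrm i\langle m,\iota y\rangle/M}$, which depends only on $m$ modulo $M$. If $b$ is supported in $[0,P)^h$, then
$$A_kJb=J(k*b),\tag{8}$$
where the convolution is on $\mathbb Z^h$.

### E.2 Encoding bits in contractions

Let $D=\lfloor P/h\rfloor$ and $Z=\{0,\dots,D-1\}^{h-1}\subset\mathbb F_P^{h-1}$. For $\sigma:Z\to\{0,1\}$, let $\Pi_\sigma$ be the polynomial over $\mathbb F_P$ that interpolates $\sigma$ and has degree less than $D$ in each variable. Its total degree is at most $P-1$. Define the polynomial
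$$f_\sigma(x)=-x_1^{P-1}\,\Pi_\sigma(x_2/x_1,\dots,x_h/x_1)+U_\sigma(x).$$
The first term is homogeneous of degree $P-1$. The polynomial $U_\sigma$, chosen below, has degree less than $D$ in each of its $h$ variables, and so has total degree at most $P-2$.

For $z\in Z$, the polynomial $t\mapsto f_\sigma(x+t(1,z))$ has degree at most $P-1$, and its coefficient of $t^{P-1}$ is $-\sigma(z)$. The sum $\sum_{t\in\mathbb F_P}t^j$ equals $0$ for $0\le j<P-1$ and $-1$ for $j=P-1$. Therefore
$$\sum_{t\in\mathbb F_P}f_\sigma(x+t(1,z))=\sigma(z)\qquad\text{for all }x\in\mathbb F_P^h.\tag{9}$$

For $y\in[0,2P)^h$, let $k_\sigma(y)$ be the integer in $(-P/2,P/2)$ congruent to $f_\sigma(y)$. Set $k_\sigma=0$ elsewhere.

Choose $U_\sigma$ uniformly at random, and partition $[0,2P)^h$ into $O(1)$ boxes with sides at most $D$. By polynomial interpolation, the values of $U_\sigma$ on any one box are independent and uniform. The values of $k_\sigma$ on that box are thus independent, centered and bounded by $P/2$.

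Apply Hoeffding's inequality to the contribution of each box to $\lambda_m$. A union bound over the boxes and the $M^d=O(P^h)$ frequencies shows that some choice of $U_\sigma$ satisfies
$$\|A_{k_\sigma}\|_{L^2\to L^2}=\max_m|\lambda_m|\lesssim P^{1+h/2}\sqrt{\log P}\le P^{2+h/2}.$$
Fix such a choice for each $\sigma$. We also have $\|A_{k_\sigma}\|_{L^1\to L^1}\le|k_\sigma|_1\lesssim P^{2+h}$. The Riesz–Thorin theorem now gives $\|A_{k_\sigma}\|_{L^p\to L^p}\lesssim P^{2+h/p}$. For a small constant $c_1>0$, it follows that
$$T_\sigma:=c_1P^{-2-h/p}A_{k_\sigma}\in\mathcal T_p.$$

### E.3 Reading bits with the loss

For $z\in Z$, let $b_z$ be the indicator of the $P$ points in $[0,P)^h$ that are congruent to multiples of $(1,z)$. Put
$$X=[P,2P)^h,\qquad\Theta=\mathbb Z\cap[-P^2,P^2].$$
If $x\in X$ and $y\in[0,P)^h$, then $x-y\in[0,2P)^h$. Hence (9) gives
$$(k_\sigma*b_z)(x)\equiv\sigma(z)\pmod P\qquad\text{for all }x\in X.\tag{10}$$
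Let $\nu_{\sigma,z}$ be the law of $(k_\sigma*b_z)(x)$ for $x$ uniform in $X$. It is supported in $\Theta$.

For a small constant $c_2>0$, put $\rho=c_1c_2M^{-s}P^{-3}$ and define
$$v_z=c_2M^{-s}P^{-1}Jb_z,\qquad w_\theta=\rho P^{-h/p}\,\theta\,J\mathbf 1_X\quad(\theta\in\Theta).$$
By (7), $\|v_z\|_{s,p}\le1$ and $\|w_\theta\|_{s,p}\le\frac12$. By (7) and (8),
$$\|T_\sigma v_z-w_\theta\|_p=\rho\,\Phi_\sigma(z,\theta),\qquad\Phi_\sigma(z,\theta):=P^{-h/p}\,|k_\sigma*b_z-\theta\mathbf 1_X|_p\lesssim P^2.$$
Separating the points in $X$ from the rest gives
$$\Phi_\sigma(z,\theta)^p=\beta_{\sigma,z}+\sum_j\nu_{\sigma,z}(j)|j-\theta|^p,$$
where $\beta_{\sigma,z}$ does not depend on $\theta$.

Suppose $\sigma(z)\ne\sigma'(z)$, and put $\omega=\nu_{\sigma,z}-\nu_{\sigma',z}$. The two laws have disjoint supports by (10). Thus $|\omega|_1=2$ and $|\omega|_2^2\ge4/|\Theta|\gtrsim P^{-2}$. Since $\omega$ has sum zero, the terms $\beta$ drop out of the next sum, and Lemma 4 gives
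$$\Big|\sum_\theta\omega(\theta)\big(\Phi_\sigma(z,\theta)^p-\Phi_{\sigma'}(z,\theta)^p\big)\Big|=\Big|\sum_{j,\theta}\omega(j)\omega(\theta)|j-\theta|^p\Big|\gtrsim P^{-2}.$$
So the $p$th powers differ by $\gtrsim P^{-2}$ at some $\theta\in\Theta$. By the mean value theorem,
$$|\Phi_\sigma(z,\theta)-\Phi_{\sigma'}(z,\theta)|\gtrsim P^{-2-2(p-1)}\ge P^{-4}.\tag{11}$$

### E.4 Shattering at a common threshold

By (11), the $2^{|Z|}$ functions $\Phi_\sigma$ on $Z\times\Theta$ are pairwise separated. Lemma 3 shows that they $\gamma_0$-shatter $\gtrsim P^{h-1}/\log^2P$ points, for some $\gamma_0\asymp P^{-4}$.

The thresholds lie in an interval $[0,O(P^2)]$. Divide it into $O(P^6)$ intervals of length $\gamma_0/2$. For large $P$, one of these contains at least $P^{h-8}$ thresholds. Its upper endpoint $\tau_0$ serves as a common threshold for the corresponding points, with margin $\gamma_0/2$.

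By Bertrand's postulate, we may choose a sufficiently large prime $P\asymp n^{1/(h-8)}$ with $P^{h-8}\ge2n$. Put $\tau=\rho\tau_0$ and $\gamma=\rho\gamma_0/2$. We have found $2n$ pairs $(v^j,w^j)$ such that, for every $I\subseteq\{1,\dots,2n\}$, some $T_I\in\mathcal T_p$ satisfies
$$\|T_Iv^j-w^j\|_p\le\tau\quad(j\in I),\qquad\|T_Iv^j-w^j\|_p\ge\tau+\gamma\quad(j\notin I).\tag{12}$$
Moreover,
$$\gamma\gtrsim P^{-sh/d-7}\gtrsim n^{-(sh/d+7)/(h-8)}\ge n^{-s/d-\varepsilon},$$
provided $h$ was fixed large enough.

### E.5 Completing the proof

Let $\mu$ be uniform on these pairs. Let $n_j$ be the number of times pair $j$ occurs in the sample, and take $I=\{j:n_j\ge1\}$. Then
$$r(T_I)-\widehat r(T_I)=\sum_j\Big(\frac1{2n}-\frac{n_j}n\Big)\Big(\psi(\|T_Iv^j-w^j\|_p)-\psi(\tau)\Big).$$
For $j\in I$, both factors are nonpositive. At least $n$ indices lie outside $I$. Therefore
$$r(T_I)-\widehat r(T_I)\ge\tfrac12\big(\psi(\tau+\gamma)-\psi(\tau)\big).\tag{13}$$
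For the norm loss this equals $\gamma/2$, which proves part 1.

For the tolerance loss, $T_{\{1,\dots,2n\}}$ has zero risk. The operator $T_I$ has zero empirical risk and risk at least $\gamma/2$. This proves part 2.

Finally, let $p=1$. Fix $\phi_0\in C_c^\infty((\frac12,1)^d)$ with $\|\phi_0\|_1=1$, and set $\tau^*=1/(2\|\phi_0\|_{s,1})$. Since $\tau\lesssim1/P$, we may assume $\tau\le\tau^*$.

Add $(\tau^*-\tau)\phi_0$ to each $w^j$. The pairs stay in the unit ball. The old residuals are supported in $[0,\frac12]^d$, so each residual norm increases by exactly $\tau^*-\tau$. Hence (12) holds with the constant threshold $\tau^*$. For the squared loss, the right side of (13) is then at least $\tau^*\gamma/4$. ∎

## F Proof of Proposition 1

Define $J$ and $A_k$ as in Section E.1, now for arrays on $\mathbb Z_M$, with $p=d=1$ and $\iota$ the identity. Then (7) and (8) hold with cyclic convolution.

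It suffices to consider sets $B\subseteq\mathbb Z_M$ of size $\lceil\alpha M\rceil$. Put $\theta=1-1/L-\lceil\alpha M\rceil/M$, which is positive for large $M$. For $y\in\mathbb Z_M$, let
$$b_y=\frac1L\sum_{j=0}^{L-1}\mathbf 1_{\{-jy\}}-\frac1M,\qquad v_y=\rho Jb_y,\qquad w=\frac{\rho\theta}MJ\mathbf 1,$$
where $\rho=cM^{-s}$ with $c$ small. Let $\mu\in\mathcal P$ be the law of $(v_y,w)$ for uniform $y$.

Every $Tv_y$ has mean zero. Hence every loss is at least $\int w=\rho\theta$, and $T=0$ attains this value.

Let $\pi_B(y)$ be the fraction of $x$ for which $x,x+y,\dots,x+(L-1)y$ all lie in $B$. The array $\mathbf 1_B*b_y-\theta$ has mean $-\theta$. It equals $1/L$ at these $x$ and is nonpositive elsewhere. The contraction $T_B=A_{\mathbf 1_B/M}$ therefore satisfies
$$\|T_Bv_y-w\|_1=\rho\Big(\theta+\frac2L\pi_B(y)\Big).$$

If $B$ has no progression with a sampled difference, then $T_B$ is an ERM. Szemerédi's theorem and the averaging argument of Varnavides (1959) give $\mathbb E_y\pi_B(y)\ge c(L,\alpha)>0$. So $T_B$ has excess risk $\gtrsim M^{-s}$.

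Apply the hypothesis to the ERM that returns such a $T_B$ whenever one exists, and $0$ otherwise. The probability that one exists is then $O(M^sn^{-1/2})$. With $n=\lceil M^\varepsilon\rceil$ and $s=\varepsilon/4$, this tends to zero. ∎
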